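\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vol}{\mathsf{vol}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\rf}{\mathsf{RF}}
\newcommand{\oc}{\mathsf{OC}}
\newcommand{\RF}{\mathcal{X}^n_{\rf}}
\newcommand{\OC}{\mathcal{X}^n_{\oc}}
\newcommand{\SRF}{\mathcal{S}^n_{\rf}}
\newcommand{\SOC}{\mathcal{S}^n_{\oc}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Short Proof of the Capacity Bounds for\\ OFDM Channels with Amplitude Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

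\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the volume and capacity bounds of Haghighatshoar, Jung and Caire for OFDM over amplitude-limited radio frequency (RF) and optical intensity (OC) channels. Imposing the constraint only at the Nyquist samples gives a polydisc for RF and a simplex for OC. The encoding space lies in this set, and it contains the image of this set under a diagonal matrix with determinant at least $e^{-n}$, where $n$ is the number of subcarriers. This finite form of Shannon's triangular filter replaces all the convex geometry in the original proof. It also improves the lower bounds and removes the logarithmic loss for RF. Separately, we show that the published upper bound on the OC volume is false and in fact holds in the opposite direction.
\end{abstract}

\section{Introduction}

The study of band-limited Gaussian channels with a peak constraint begins with Shannon \cite{shannon}. For the converse he kept the constraint only at the Nyquist samples. For achievability he passed bounded samples through a filter with a triangular frequency response. Shamai \cite{shamai} improved the filter, Zhou and Zhang \cite{zz} carried the method over to optical intensity channels, and Wang, Zhou and Zhang \cite{wzz} optimized it numerically. These lower bounds concern random waveforms on the whole time axis, which are not OFDM codewords. They rest on the formula for the entropy rate of a filtered process, a form of Szeg\H{o}'s theorem.

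For a single OFDM block, the problem is to estimate the volume of a set of trigonometric polynomials. You and Kahn \cite{yk} bounded the nonnegative ones from above by a moment space. For the bounded ones, the volume is known up to a factor $c^n$ from the work of Kashin \cite{kashin}. A related estimate, based on oversampling and \v{S}id\'ak's lemma, appears in Polyanskiy and Wu \cite[Remark 2]{pw}.

Haghighatshoar, Jung and Caire \cite{hjc} gave explicit volume and capacity bounds for both RF and OC. Their OC lower bound combines Kuperberg's reverse Santal\'o inequality, the Rogers--Shephard inequality and Schoenberg's volume formula for the convex hull of the trigonometric moment curve. Their RF lower bound is a separate argument, based on an oversampling inequality, and loses a factor of order $(\log n)^2$ in signal-to-noise ratio (SNR). Their converse uses Schoenberg's formula again, together with \cite{yk}.

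\medskip
\noindent\textbf{Contribution.}
We prove these bounds without any of the results just mentioned. The ideas of sampling and of triangular filtering are Shannon's, and our gap of $e^2$ in SNR is the one found in \cite{shannon,zz} for the non-periodic channels. Our observation is that for an OFDM block the method reduces to an inclusion of sets and the determinant of a diagonal matrix. It then works for every $n$, with no entropy rates or limit theorems. The whole proof is in Sections \ref{sec:enc}--\ref{sec:cap}. Apart from elementary estimates, it uses only the orthogonality of the discrete Fourier transform and basic properties of entropy.

One inequality of \cite{hjc}, the upper bound on the OC volume, cannot be proved because it is false. We prove a valid replacement. Section \ref{sec:false}, which is not part of the proof, contains the disproof. The semi-definite representations and the tone reservation identity in \cite{hjc} are separate results that we neither use nor treat.

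\section{Statement of the Problem}

\subsection{Channel Model}

Let $[n]=\{1,\dots,n\}$ and $N=2n+1$. To $\bx\in\bC^n$ we attach the waveforms
\[
s_\bx(t)=\sum_{k\in[n]}x_ke^{j2\pi kt},\qquad f_\bx(t)=1+\Re s_\bx(t).
\]
The encoding spaces are
\[
\RF=\{\bx:|s_\bx(t)|\le1\text{ for all }t\},\qquad
\OC=\{\bx:f_\bx(t)\ge0\text{ for all }t\}.
\]
Clearly $\RF\subset\OC$. Volumes are taken in $\bC^n=\bR^{2n}$.

A block of duration $T$ and bandwidth $W$ has $n=WT$ subcarriers. The receiver sees $\by=\bx+\bw$ with independent noise $\bw\sim\mathcal{CN}(0,\sigma^2\mathbf I_n)$, and we put $\snr=1/(n\sigma^2)$. As in \cite{hjc}, the capacities $C_\rf\le C_\oc$ are $\frac1T\sup I(\bx;\by)$ in bits per unit time, the supremum being over distributions on the respective encoding space. Inside proofs, entropies are in nats.

For amplitude $A$ and noise spectral density $N_0/2$, write $\snr_0=A^2/(2WN_0)$. There are two ways to match $\snr$ to these parameters, and we cover both.
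\begin{itemize}
\item The real waveform $A\Re s_\bx(t/T)$ has energy $A^2T\|\bx\|^2/2$, as does its passband version. Matched filtering of the transmitted real signal therefore gives $\snr=\snr_0$.
\item The computation in \cite[Section 5.1]{hjc} scales $\bx$ by $A\sqrt T$, which gives $\snr=2\,\snr_0$.
\end{itemize}

\subsection{The Bounds to Be Proved}

Let
\[
v_n=\frac{(2\pi)^nn!}{(2n)!}=\frac{\pi^n}{1\cdot3\cdots(2n-1)}.
\]
The volume bounds stated in \cite[(15), Proposition 4.4, (20)]{hjc} are
\begin{align}
\vol(\OC)&\ge\frac{\sqrt2\,\pi^n}{2^nn!\binom{4n}{2n}},\tag{V1}\\
\vol(\RF)&\ge\Big(\frac{\pi}{2\theta^2n(\log_2n)^2}\Big)^n\quad\text{for large $n$, where }\theta\approx\frac{\ln2}{\pi},\tag{V2}\\
\vol(\RF)&\le v_n,\tag{V3}\\
\vol(\OC)&\le v_n.\tag{V4}
\end{align}
The capacity bounds \cite[(24)--(26)]{hjc} are stated for large $n$, the last one at high SNR:
\begin{align}
C_\oc&\ge W(\log_2\snr_0-4),\tag{C1}\\
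C_\rf&\ge W(\log_2\snr_0+3-2\log_2\alpha),\qquad\alpha=\log_2n,\tag{C2}\\
C_\rf&\le C_\oc\le W\log_2\snr_0.\tag{C3}
\end{align}

The derivation of (V4) uses $\int_0^1f_\bx(t)e^{-j2\pi kt}\,dt=x_k$, whereas this integral equals $x_k/2$. That argument therefore gives only $\vol(\OC)\le4^nv_n$.

We prove (V1)--(V3), a bound sharper than $4^nv_n$, and all of (C1)--(C3) for $\snr=\snr_0$. For $\snr=2\,\snr_0$ we prove (C1), (C2) and the RF part of (C3). This leaves two statements, namely (V4) and the OC part of (C3) for $\snr=2\,\snr_0$. Proposition \ref{prop:false} shows that both are false.

\section{Sampled Encoding Spaces}\label{sec:enc}

Let $f$ and $g$ be trigonometric polynomials whose frequencies lie in a common set of $m$ consecutive integers. Orthogonality of the $m$-th roots of unity gives, for every $t$,
\begin{equation}\label{eq:dft}
\frac1m\sum_{\ell\in[m]}f\big(\tfrac\ell m\big)\,g\big(t-\tfrac\ell m\big)=\sum_k\hat f_k\hat g_ke^{j2\pi kt},
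\qquad
\frac1m\sum_{\ell\in[m]}\big|g\big(t-\tfrac\ell m\big)\big|^2=\sum_k|\hat g_k|^2.
\end{equation}
Keeping the constraints only on a grid enlarges the encoding spaces to
\[
\SRF=\{\bx:|s_\bx(\ell/n)|\le1,\ \ell\in[n]\},\qquad
\SOC=\{\bx:f_\bx(\ell/N)\ge0,\ \ell\in[N]\}.
\]

\begin{proposition}\label{prop:sampled}
We have $\vol(\SRF)=\big(\frac{\pi}{n}\big)^n$ and $\vol(\SOC)=\frac{2^nN^{n+1/2}}{(2n)!}\ge\frac1{\sqrt e}\big(\frac{e^2}{n}\big)^n$.
\end{proposition}

\begin{proof}
By \eqref{eq:dft}, the map $\bx\mapsto(s_\bx(\ell/n))_{\ell\in[n]}$ is $\sqrt n$ times a unitary map, so it multiplies volumes by $n^n$. It takes $\SRF$ onto a product of $n$ unit discs.

By \eqref{eq:dft} again, the $N$ numbers $u_\ell=\Re s_\bx(\ell/N)$ have sum $0$ and sum of squares $\frac N2\|\bx\|^2$. Hence the real matrix $\mathbf L:\bx\mapsto(u_1,\dots,u_{2n})$ satisfies $\mathbf L^{\mathsf T}(\mathbf I+\mathbf 1\mathbf 1^{\mathsf T})\mathbf L=\frac N2\mathbf I$, which gives $|\det\mathbf L|=(N/2)^n/\sqrt N$. The map $\bx\mapsto\mathbf 1+\mathbf L\bx$ takes $\SOC$ onto the simplex $\{\mathbf r\in\bR_+^{2n}:\sum r_\ell\le N\}$, of volume $N^{2n}/(2n)!$. This proves the formula. The inequality follows from $N!\le e\sqrt N(N/e)^N$ and $(N/2)^n\le\sqrt e\,n^n$.
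\end{proof}

\section{Bounds on the Volume}\label{sec:vol}

\begin{theorem}\label{thm:vol}
For every $n\ge1$,
\[
e^{-2n}\le\frac{\vol(\RF)}{\vol(\SRF)}\le1,\qquad
e^{-2n}\le\frac{\vol(\OC)}{\vol(\SOC)}\le1.
\]
\end{theorem}

\begin{proof}
The upper bounds hold by inclusion. For the lower bounds, it is enough to find a positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ that maps the sampled space into the encoding space and satisfies
\[
\prod_{k\in[n]}\lambda_k\ \ge\ \frac{n!}{(n+1)^n}=\prod_{k\in[n]}\Big(1+\frac1k\Big)^{-k}\ \ge\ e^{-n},
\]
because $\Lambda$ multiplies volumes in $\bC^n$ by $\prod\lambda_k^2$. Write $D_m(t)=\sum_{k=0}^{m-1}e^{j2\pi kt}$.

\emph{OC.} The Fej\'er kernel $K=|D_{n+1}|^2/(n+1)$ has coefficients $\lambda_k=1-\frac{|k|}{n+1}$ for $|k|\le n$. Their product over $k\in[n]$ is $n!/(n+1)^n$. For $\bx\in\SOC$, \eqref{eq:dft} gives
\[
f_{\Lambda\bx}(t)=\frac1N\sum_{\ell\in[N]}f_\bx\big(\tfrac\ell N\big)K\big(t-\tfrac\ell N\big)\ge0 .
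\]

\emph{RF.} Split $n+1=p+q$ into integers with $|p-q|\le1$, so that $p,q\le n$. Put
\[
K(t)=\frac{2e^{j2\pi t}D_p(t)D_q(t)}{n+1}=\sum_{k\in[n]}\lambda_ke^{j2\pi kt},\qquad
\lambda_k=\frac{2\min(k,n+1-k)}{n+1}.
\]
In increasing order the numerators are $2,2,4,4,\dots$, so their product is at least $n!$. Since $|K|\le(|D_p|^2+|D_q|^2)/(n+1)$, the two identities in \eqref{eq:dft} give, for $\bx\in\SRF$,
\[
|s_{\Lambda\bx}(t)|=\Big|\frac1n\sum_{\ell\in[n]}s_\bx\big(\tfrac\ell n\big)K\big(t-\tfrac\ell n\big)\Big|\le\frac{p+q}{n+1}=1.\qedhere
\]
\end{proof}

\section{Capacity Results}\label{sec:cap}

\subsection{Lower and Upper Bounds on the Capacity}

\begin{theorem}\label{thm:cap}
Let $(C,\kappa)$ be $(C_\rf,1/e)$ or $(C_\oc,e/\pi)$. For every $n\ge1$,
\[
\log_2\frac{\kappa\,\snr}{e^2}-\frac1n\ \le\ \frac CW\ \le\ \log_2(\kappa\,\snr)+6\,\snr^{-1/4}+\frac{\log_2(e^2N)}{2n}.
\]
The lower bound holds for all $\snr>0$ and the upper bound for $\snr\ge1$. For RF, the two terms that depend on $n$ can be dropped.
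\end{theorem}

\begin{proof}
We have $I(\bx;\by)=h(\by)-h(\bw)$, where $h(\bw)=n\ln\frac{\pi e}{n\,\snr}$. If $\bx$ is uniform on the encoding space $\mathcal X$, then $h(\by)\ge h(\by|\bw)=\ln\vol(\mathcal X)$. As in \cite{hjc}, this gives
\begin{equation}\label{eq:lower}
C\ge W\log_2\frac{n\,\vol(\mathcal X)^{1/n}\,\snr}{\pi e}.
\end{equation}
The lower bound now follows from Theorem \ref{thm:vol} and Proposition \ref{prop:sampled}.

For the upper bound, let $\bx$ have any distribution on $\mathcal X$. Put $b=\snr^{-1/4}\le1$, so that $\bE|s_\bw(t)|\le\sqrt{n\sigma^2}=b^2$. We pass to the sample coordinates of Proposition \ref{prop:sampled} and bound the joint entropy by the sum of the entropies of the samples. To each sample $V$ we apply Gibbs' inequality
\[
h(V)\le\ln\int e^{-g}+\bE g(V),
\]
as is customary for discrete-time channels (see, e.g., \cite{lmw}).

\emph{RF.} Take $g(v)=\max(|v|-1,0)/b$ on $\bC$. Then $\int e^{-g}=\pi(1+2b+2b^2)\le\pi e^{2b}$ and $\bE g(s_\by(\ell/n))\le b$. Hence
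\[
h(\by)+n\ln n\le n\ln\pi+3nb.
\]

\emph{OC.} Take $g(v)=\max(v,-v/b)$ on $\bR$. Then $\int e^{-g}=1+b\le e^b$. Since $g$ is $\frac1b$-Lipschitz, $\bE g(f_\by(\ell/N))\le\bE f_\bx(\ell/N)+b$. The values $f_\bx(\ell/N)$, $\ell\in[2n]$, sum to at most $N$. Hence
\[
h(\by)+\ln|\det\mathbf L|\le N+4nb,\qquad\text{where }|\det\mathbf L|\ge n^n/\sqrt N .
\]
In both cases, subtract $h(\bw)$ and divide by $n\ln2$.
\end{proof}

\subsection{Recovering the Stated Bounds}

It remains to compare constants.

\emph{Volumes.} Theorem \ref{thm:vol} gives $\vol(\OC)\ge n^{-n}/\sqrt e$. Since $n!\ge e(n/e)^n$ and $\binom{4n}{2n}\ge6^n$, the right side of (V1) is at most $\frac{\sqrt2}{e}(\frac{\pi e}{12n})^n$, which is smaller. The bound $\vol(\RF)\ge(\frac{\pi}{e^2n})^n$ implies (V2). The bound $\vol(\RF)\le(\pi/n)^n$ implies (V3), because $1\cdot3\cdots(2n-1)\le n^n$ by the AM--GM inequality. Finally, $N^n\le2^n(n+1)^n\le(2e)^nn!$ and $\sqrt N\le2^n$ give
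\[
\vol(\OC)\le\vol(\SOC)\le(4e/\pi)^nv_n<4^nv_n .
\]

\emph{Capacities.} Under either scaling, $\snr\ge\snr_0$. So (C1) holds for $n\ge2$, because $\log_2(\pi e)<3.1$. Since $8e^3<13^2$, (C2) holds even with the constant $\alpha=13$, for every $n$. If $\snr=\snr_0$, then (C3) holds for large $n$ and high SNR, because $e/\pi<1$. If $\snr=2\,\snr_0$, its RF part holds at high SNR, because $2/e<1$.

\section{The Optical Volume Exceeds $v_n$}\label{sec:false}

Nothing above depends on this section. It shows that the two statements we left out had to be left out.

\begin{proposition}\label{prop:false}
For every $n\ge2$ we have $\vol(\OC)>v_n$. Moreover, there is a $\delta>0$ such that $\vol(\OC)\ge e^{\delta n}v_n$ for all large $n$. Consequently, for every $\snr>0$,
\[
\liminf_{n\to\infty}\frac{C_\oc}{W}\ge\log_2\frac{e^\delta\,\snr}{2}.
\]
\end{proposition}

We parametrize nonnegative waveforms by the classical Szeg\H{o}--Levinson recursion. Let $\bD$ be the open unit disc and let $\gamma\in\bD^n$. Writing $P_k^*(z)=z^k\overline{P_k(1/\bar z)}$, define $P_0=1$ and
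\[
P_k=P_{k-1}+\gamma_kzP_{k-1}^*,\qquad\text{so that}\qquad P_k-\gamma_kP_k^*=(1-|\gamma_k|^2)P_{k-1}.
\]
Then $P_k(0)=1$, and $P_k^*$ is monic of degree $k$. On the unit circle $|P_k^*|=|P_k|$, so by induction and Rouch\'e's theorem no $P_k$ vanishes on the closed disc. With $\|\cdot\|$ the $L^2$ norm in $t\in[0,1]$, define $\bx(\gamma)\in\OC$ by
\[
f_{\bx(\gamma)}=|Q|^2,\qquad Q(t)=P_n(e^{j2\pi t})/\|P_n\|.
\]
The next lemma combines two known Jacobians, see \cite[Section 4]{lp} and \cite[Lemma 1]{tkachev}. We include the calculation.

\begin{lemma}\label{lem:jac}
The map $\gamma\mapsto\bx(\gamma)$ is injective on $\bD^n$, and its real Jacobian has absolute value
\[
4^n\|P_n\|^{-2N}\prod_{k\in[n]}(1-|\gamma_k|^2)^{2k-1}.
\]
\end{lemma}

\begin{proof}
The vector $\bx$ determines $P_nP_n^*$ up to a scalar, and the zeros of this product in $\bD$ determine $P_n^*$. Since $\gamma_k$ is the coefficient of $z^k$ in $P_k$, the recursion can be run backwards. This proves injectivity.

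Step $k$ of the recursion appends the coefficient $\gamma_k$ and changes the others by $p_i\mapsto p_i+\gamma_k\bar p_{k-i}$, $i\in[k-1]$. The antilinear part has square $|\gamma_k|^2\mathbf I$, and multiplication by $j$ exchanges its eigenspaces for $\pm|\gamma_k|$. Hence $\gamma\mapsto P_n$ has Jacobian $\prod_k(1-|\gamma_k|^2)^{k-1}$.

Next write $P=P_n$ and consider the map from $(c,P)\in\bR\times\bC^n$ to the Fourier coefficients of $c|P|^2$, which are the coefficients of $cPP^*$. Treating conjugate coordinates as independent, its differential at $c=1$ is
\[
(U,V)\mapsto UP^*+VP,\qquad U=P\,dc+dP,\quad V=dP^*,
\]
where $\deg U\le n$ and $\deg V<n$. Division by the monic polynomial $P^*$ reduces its determinant, up to sign, to that of multiplication by $P$ modulo $P^*$. So the determinant has absolute value $R_n$, where $R_k=\prod_\zeta|P_k(\zeta)|$ and $\zeta$ runs over the zeros of $P_k^*$ with multiplicity. Let $\eta$ run over the zeros of $P_{k-1}^*$. The recursion gives $P_k(\zeta)=(1-|\gamma_k|^2)P_{k-1}(\zeta)$ and $P_k(\eta)=P_{k-1}(\eta)$. Also,
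\[
\prod_\zeta|P_{k-1}(\zeta)|=\prod_{\zeta,\eta}|1-\bar\eta\zeta|=\prod_\eta|P_k(\eta)|=R_{k-1}.
\]
Thus $R_n=\prod_k(1-|\gamma_k|^2)^k$.

Finally, the Fourier coefficients of $c|P|^2$ of index $0,\dots,n$ are $c\|P\|^2(1,\bx/2)$. So $R_n$ equals $\|P\|^2(\|P\|^2/2)^{2n}$ times the absolute Jacobian of $P\mapsto\bx$. The chain rule completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
\emph{Step 1: the reversed inequality.} Put
\[
\rho_k=\frac{1-|\gamma_k|^2}{1+|\gamma_k|^2},\qquad\phi_k=\arg\gamma_k,\qquad M=\frac{\|P_n\|^2}{\prod_k(1+|\gamma_k|^2)}.
\]
The area element of $\gamma_k$ is $d\rho_k\,d\phi_k/(1+\rho_k)^2$. By Lemma \ref{lem:jac} and the AM--GM inequality,
\begin{equation}\label{eq:density}
d\bx=M^{-N}\prod_{k\in[n]}\rho_k^{2k-1}\Big(\frac{1+\rho_k}2\Big)^{2n-2k}d\rho_k\,d\phi_k
\ \ge\ M^{-N}\prod_{k\in[n]}\rho_k^{n+k-1}d\rho_k\,d\phi_k .
\end{equation}
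The last product has total mass $\prod_k\frac{2\pi}{n+k}=v_n$. Normalize it to a probability measure $\bP$.

For fixed $|z|=1$ we have $P_k(z)=P_{k-1}(z)(1+\gamma_k\omega_k)$, where $|\omega_k|=1$ and $\omega_k$ depends only on $\gamma_1,\dots,\gamma_{k-1}$. The phases $\phi_k$ are independent and uniform. Given the moduli, $|P_n(z)|$ therefore has the law of $\prod_k|1+\gamma_k|$. In particular, $\bE M=1$. For any event $G$ of positive probability, Jensen's inequality conditioned on $G$ now gives
\begin{equation}\label{eq:event}
\vol(\bx(G))\ge v_n\,\bE[\mathbf 1_GM^{-N}]\ge v_n\,\bP(G)^{N+1}.
\end{equation}
For $n\ge2$, the inequality in \eqref{eq:density} is strict almost everywhere. Taking $G=\bD^n$ proves $\vol(\OC)>v_n$.

\emph{Step 2: under $\bP$ the waveform is rarely small.} Fix a real exponent $a$. The average of $|1+\gamma_k|^a$ over $\phi_k$ is at most $\rho_k^{-c}$ for some $c=c(a)>0$. Indeed, for $|\gamma_k|\le\frac12$ it is $1+O(|\gamma_k|^2)$, and otherwise it is at most $(2/\rho_k)^{|a|}$ with $\rho_k\le\frac35$. Hence, for $n>c$,
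\[
\bE|P_n(z)|^a\le\prod_k\bE\rho_k^{-c}\le(1-c/n)^{-n},
\]
which stays bounded as $n\to\infty$. Let $f=|Q|^2$. Taking $a=\pm36$, and using Cauchy--Schwarz and $\|P_n\|^{36}\le\int|P_n|^{36}$, we see that $\bE\int_0^1f^{-9}$ stays bounded too.

Let $0<\varepsilon\le\frac13$. Divide $[0,1]$ into $n$ equal intervals, and let $B$ be the family of those on which $\min f<\varepsilon$. On each interval $I$ we have $\max_If^{-4}\le n\int_If^{-4}+4\int_If^{-5}|f'|$. Since $|f'|\le2f^{1/2}|Q'|$ and $\|Q'\|\le2\pi n$, summing over $I$ gives
\[
\varepsilon^{-4}|B|\le n\int_0^1f^{-4}+16\pi n\Big(\int_0^1f^{-9}\Big)^{1/2}.
\]
So $\bE|B|\le c_1\varepsilon^4n$ for all large $n$, with an absolute constant $c_1$. By Markov's inequality, the event $G=\{|B|\le\varepsilon^2n\}$ has probability at least $1-c_1\varepsilon^2$.

\emph{Step 3: such waveforms fill little of $\OC$.} Let $t_I$ be the midpoint of $I$. The nonnegative trigonometric polynomial $\psi_I(t)=3|D_n(t-t_I)/n|^2$ has mean $3/n$ and is at least $12/\pi^2>1$ on $I$. Fix a family $B$ with $|B|\le\varepsilon^2n$. The map
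\[
f\mapsto\frac{f-\varepsilon+\varepsilon\sum_{I\in B}\psi_I}{1-\varepsilon+3\varepsilon|B|/n}
\]
sends the points of $\OC$ that have this family $B$ back into $\OC$. In the coordinates $\bx$, it is a translation followed by a dilation by at least $(1-\varepsilon/2)^{-1}$. These points therefore have volume at most $e^{-\varepsilon n}\vol(\OC)$. There are at most $(e/\varepsilon^2)^{\varepsilon^2n}$ choices of $B$. For $c_1\varepsilon^2<1$, \eqref{eq:event} now gives
\[
v_n(1-c_1\varepsilon^2)^{2n+2}\le(e/\varepsilon^2)^{\varepsilon^2n}\,e^{-\varepsilon n}\,\vol(\OC).
\]
For a sufficiently small fixed $\varepsilon$, this yields $\vol(\OC)\ge e^{\varepsilon n/2}v_n$ for all large $n$. The statement about capacity follows from \eqref{eq:lower}, since $n\,v_n^{1/n}\to\pi e/2$ by Stirling's formula.
\end{proof}

\end{document}
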